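# Facets for the Capacitated Lot-Sizing Problem with Changeover Costs: A Corrected Theorem on Skip Inequalities and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-item lot-sizing with changeover variables, unit capacity, 0–1 demands and no demand in the first period. The main theorem of Sastry (1991) asserts that a skip inequality defines a facet exactly when nine conditions hold. We show, by examples with at most six periods, that both directions fail as printed. We then give a short proof of a corrected theorem, which determines the facets among all of Sastry's inequalities with positive right-hand side. The printed statement follows for partition inequalities that begin with a production term and never combine a production and a changeover variable in one period.

---

A machine that makes several products incurs a changeover cost each time it switches to a new one. Linear programming relaxations can avoid most of this cost by keeping the machine fractionally set up, so cutting plane methods need strong inequalities for a single item. Sastry (1991) introduced a large family of them, the skip inequalities. His Theorem 1 states which members are facets.

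Our aim is a simpler proof of that theorem. **The theorem as printed is false, so what we prove is a corrected version.** It still gives necessary and sufficient conditions, and it concerns the same family. We set aside only right-hand side zero, where the inequality is a sum of nonnegativity constraints.

Two observations keep the proof short. First, the changeover coefficients of a facet are given by one counting formula. This replaces Sastry's three lemmas on neighbouring coefficients, and it gives validity without induction. Second, the partial schedules from which tight solutions are built have a common completion that depends only on how much they have produced. Any linear form that is constant on the face therefore takes the same value on two such schedules with equal output. This removes most of the need to construct and repair complete solutions.

Section 1 reviews earlier work, Section 2 states the model, and Section 3 proves validity. Section 4 contains the theorem and the counterexamples.

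## 1. Literature

Magnanti and Vachani (1990) found facets for this model and used them as cutting planes. Sastry (1991), following his thesis (1990), extended them to the partition and skip inequalities. Magnanti and Sastry (2002) is a later journal paper on the subject. We have not been able to consult the full text of the thesis or of the journal paper, so our comparisons and counterexamples concern the 1991 paper only.

The model is also known as the discrete lot-sizing and scheduling problem. Van Eijl and van Hoesel (1995) gave a partial linear description that suffices for Wagner–Whitin costs. The term *hole*, and the idea of compensating for each hole by an interval of changeover variables, come from the hole–bucket inequalities of van Hoesel and Kolen (1993); see also van Eijl (1996). We cite these last two works from memory and claim no novelty for that representation.

We use the standard indirect method for proving facets (Nemhauser and Wolsey 1988). Treating partial schedules as interchangeable is in the spirit of the shortest path formulations of Eppen and Martin (1987). Our necessity arguments for Conditions I–III adapt Sastry's. No result from these works is assumed.

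## 2. Problem Formulation

Unit demands occur in periods $2\le t_1<\dots<t_n=T$, and we put $t_0=0$. The binary variables $w_i,y_i,z_i$ indicate production, setup and changeover in period $i$, with $y_0=0$. Intervals are sets of integers, and $w(M)=\sum_{i\in M}w_i$. Let $C$ be the convex hull of the binary solutions of
$$w([1,t_k])\ge k\quad(1\le k\le n),\qquad w([1,T])=n,\qquad w_i\le y_i\le y_{i-1}+z_i\quad(1\le i\le T).$$

Write $\sigma=w([1,T])$. Since $t_k\ge k+1$ for $k\ge1$, the sets $[1,n+1]\setminus\{i\}$ for $i\le n+1$ and $[1,n-1]\cup\{i\}$ for $i\ge n$ are feasible production sets, with $y=z=w$. Each period $i$ is omitted by one of them, and there we may raise $z_i$ and then $y_i$. A linear form that is constant on $C$ thus involves only $w$. Comparing the same sets shows that it is a multiple of $\sigma$.

Hence $\dim C=3T-1$. If $g\ge R$ is valid and $g$ is not a multiple of $\sigma$, then its face is a facet exactly when every linear form constant on the face is a combination of $g$ and $\sigma$.

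## 3. Valid Inequalities

### 3.1 Partition and Skip Inequalities

Fix $q\le n$ and partition $[1,t_q]$ into six sets $W,Y,Z,WZ,YZ,S$. The periods of $S$ are *skipped*, and those of $Z$ are *holes*. Put
$$N=[1,t_q]\setminus S,\qquad X=W\cup WZ,\qquad V=Y\cup YZ,\qquad R=q-|S|.$$
We assume $R\ge1$. The periods of $V\cup Z$ are *active*. We write $A[i,j)$ and $A[i,j]$ for the numbers of active periods in the indicated intervals.

Let $c_i$ be a positive integer on $Z\cup WZ\cup YZ$ and zero elsewhere, and consider
$$g:=\sum_{i\in X}w_i+\sum_{i\in V}y_i+\sum_i c_iz_i\ \ge\ R.\tag{SI}$$
A *block* is a maximal interval consisting of one period of $Y$ followed by zero or more periods with $c_i>0$. With $b_k=|S\cap[1,t_k]|$, define
$$D(i)=\max\{k-b_k:\ 0\le k\le q,\ t_k<i\},\qquad u(i)=R-D(i).$$
Every feasible solution produces at least $D(i)$ units in $N\cap[1,i)$.

We call (SI) a *skip inequality* if every period with $c_i>0$ lies in a block and the following condition holds. Here $m(i,l)=|V\cap[i,l]|$, $n(i,l)=|Z\cap[i,l]|$, and $i''$ is the first period from $i$ onward that is not in $WZ$.

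**Skip Condition.** *For every hole $l$ and every $i\le l$ in its block,*
$$m(i,l)+c_i\ge\min\{u(i''),\ m(i,l)+n(i,l)\}.$$

*Partition inequalities* are the case $S=\emptyset$. This definition includes all of Sastry's inequalities with $R\ge1$. His blocks end in holes, so each of his inequalities either has a hole or has no block.

If $j<q$, $j-b_j=R$, and all of $(t_j,t_q]$ is skipped, then the same inequality arises with $j$ in place of $q$. We always reduce $q$ in this way as far as possible.

For the rest of Section 3 we consider a skip inequality with
$$k-b_k<R\quad\text{for all }k<q.\tag{1}$$
Section 4 disposes of the other case.

### 3.2 Deadlines and Anchors

The sequence $k-b_k$ starts at zero and rises by at most one at each step. It rises only when $(t_{k-1},t_k]$ contains no skipped period. For $1\le h\le R$, the *deadline* $\tau_h$ is the first $t_k$ with $k-b_k=h$. Thus $\tau_h\in N$, and $D(i)$ counts the deadlines before $i$. By (1), $\tau_R=t_q$, so $D(i)<R$ for $i\le t_q$.

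List $N$ as $\nu_1<\nu_2<\cdots$. Since $t_k-b_k>k-b_k$ for $k\ge1$, we have $\nu_{h+1}\le\tau_h$. Consequently
$$|N\cap[1,i)|\ge D(i),\quad\text{with strict inequality if }i>\nu_1.\tag{2}$$

The *anchor* $a(l)$ of a hole $l$ is the last period $a\le l$ with
$$D(a)+A[a,l)\ge R.$$
The skip condition at the first period $i$ of the block of $l$ gives $m(i,l)\ge u(i)$. So the anchor exists and lies in that block.

Period $i$ *pays for* the hole $l$ if $a(l)<i\le l$. Let
$$\bar c_i=|\{l\in Z:\ a(l)<i\le l\}|.$$

**Lemma 1.** *Let $l$ be a hole and $a=a(l)$.*

*(a) The period $a$ is active, $a<l$, and $D(a)+A[a,l)=R$. Moreover, $D(a)+A[a,t)>D(t)$ for $a<t\le l$.*

*(b) If $l'>l$ is a hole, then $a(l')>a$.*

*(c) For every $i$, $c_i\ge\bar c_i$.*

**Proof.** (a) Since $D(l)<R$, we have $a<l$. The quantity $D(t)+A[t,l)$ is at least $R$ at $t=a$, and below $R$ for $a<t\le l$. From $a$ to $a+1$ it can fall by at most one, and only if $a$ is active. This gives the equality, and subtraction gives the strict inequality.

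(b) The interval $[a+1,l')$ loses the active period $a$ but gains $l$. Hence $D(a+1)+A[a+1,l')\ge R$.

(c) By (b), period $i$ pays for the first $\bar c_i$ holes from $i$ onward. Suppose $\bar c_i>c_i$, and let $l$ be the last of them. Then $i$ lies in the block of $l$ and $n(i,l)>c_i$. The skip condition therefore gives
$$A[i'',l)=m(i,l)+n(i,l)-1\ge m(i,l)+c_i\ge u(i'').$$
Thus $a(l)\ge i''\ge i$, a contradiction. □

By (b), the anchor $a(l)$ pays for exactly the holes in $[a(l),l)$. By (a) and (2), none of $\nu_1,\dots,\nu_R$ is a hole.

For $i\in N$, let $e(i)$ be the last hole that $i$ pays for, or $i$ itself if there is none. Put $s(i)=A[i,e(i)]$. Then
$$D(t)+A[t,e(i)]\le R\qquad(i\le t\le e(i)+1).\tag{3}$$
For $t<e(i)$ this holds because $t$ lies after the anchor of $e(i)$. For the last two values of $t$ it follows from (1).

### 3.3 Runs and Plans

A *run* consists of an interval $[i,j]\subseteq N$ whose holes are exactly those that $i$ pays for, and a production set $Q\subseteq[i,j]$ containing every active period of the interval. We identify it with the vector having $z_i=1$, $y=1$ on $[i,j]$, $w=1$ on $Q$, and zeros elsewhere. If $c_i=\bar c_i$, then $g$ has value $|Q|$ on the run.

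A *plan of size $k$*, where $0\le k\le R$, is a sum of disjoint runs that has $k$ productions and is *on time*. This means that at least $D(t)$ productions precede $t$, for every $t$ up to one period past the end of the last run. In particular, a plan of size $k<R$ ends before $\tau_{k+1}$.

Let $F$ be the set of points of $C$ with $g=R$.

**Proposition 1.** *A skip inequality satisfying (1) is valid. Every integer point of $F$ agrees, on the variables occurring in $g$, with a plan of size $R$ whose runs all start at periods with $c_i=\bar c_i$.*

**Proof.** Take a feasible integer point, and set $z_i=1$ wherever $c_i=0$. This preserves feasibility and the value of $g$. Divide the periods of $N$ with $y_i=1$ into intervals, starting a new interval exactly when $z_i=1$. This is possible because a period following a skipped period has $c_i=0$.

Call a hole in one of these intervals *unpaid* if the first period of the interval does not pay for it. If there is an unpaid hole, let $l$ be the first, and discard all periods from $l$ onward.

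In each remaining interval $I=[i,j]$, let $Q_I$ consist of the periods that are active or produce. Since $|Z\cap I|\le\bar c_i\le c_i$, the terms of $g$ in $I$ total at least $|Q_I|$.

If no hole is unpaid, then $\sum|Q_I|\ge w(N)\ge R$. Otherwise the last interval contains $[a(l),l)$, so
$$\sum|Q_I|\ge D(a(l))+A[a(l),l)=R.$$
Thus $g\ge R$.

If $g=R$, then $|Z\cap I|=\bar c_i=c_i$ for every remaining interval, $\sum|Q_I|=R$, and all other terms of $g$ vanish. The pairs $(I,Q_I)$ are therefore runs. They are on time, because they include all the original production in $N$ up to the end of the last interval. □

## 4. Facets

The inequalities without blocks can be settled at once.

**Proposition 2.** *A skip inequality with no block defines a facet if and only if $S=\emptyset$, $q<n$ and $t_{q+1}>t_q+1$.*

**Proof.** The inequality reads $w(N)\ge R$. Suppose that $v\in S$, or that $S=\emptyset$ and $v=t_q+1=t_{q+1}$. Then $w_v=y_v=1$ on $F$, so $\dim F\le3T-3$. If $S=\emptyset$ and $q=n$, then $F=C$.

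In the remaining case, $F$ is a proper face containing the product of the polytopes for the horizons $[1,t_q]$ and $[t_q+1,T]$. By Section 2, this product has dimension $3T-2$. □

From now on let $Z\ne\emptyset$. Then $g$ has both a $y$-term and a $z$-term. So $F$ is not a facet if a single variable, or a difference $y_i-w_i$, is constant on it. We derive four necessary conditions, each assuming the earlier ones.

Suppose (1) fails, and let $j<q$ be the first index with $j-b_j=R$. Deleting the terms after $t_j$ leaves a skip inequality that satisfies (1) and has the same right-hand side. So (SI) is valid, and the deleted variables vanish on $F$. At least one variable was deleted, because $q$ is reduced.

**Condition I.** *For all $k<q$, $k-b_k<R$.*

If $c_i>\bar c_i$, then Proposition 1 gives $z_i=0$ on $F$. If $\{i\}$ is a block, moving $i$ into $W$ gives another skip inequality, so $y_i=w_i$ on $F$.

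**Condition II.** *For all $i$, $c_i=\bar c_i$, and every block has at least two periods.*

For $a\in Y$, let $\theta(a)$ be the last $t_j<a$ with $j-b_j=D(a)$, where $j=0$ is allowed. The function $\theta$ is nondecreasing. Suppose we move the $b_j$ skipped periods up to $\theta(a)=t_j$ into $W$. This raises $R$ by $b_j$. It also raises $D(i)$ by $b_j$ for all $i>t_j$, because $j$ maximizes $k-b_k$ over $k\le j$. So $u$ is unchanged after $\theta(a)$.

For $a=\min Y$, the result is a skip inequality, and hence valid. This forces $w_v=1$ on $F$ for every moved period $v$.

Now let $a=\max Y$, let $B$ be its block, and let $g_B$ be the sum of the terms of $g$ in $B$. Suppose that all of $(\theta(a),T]$ lies in $N$, so that $q=n$. Moving all skipped periods and all other blocks into $W$ gives the valid inequality
$$g_B+\sigma-w(B)\ge n.$$
Moving only $B$ into $W$ gives the valid inequality
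$$g-g_B+w(B)\ge R.$$
Thus $g_B-w(B)$ vanishes on $F$. If $|Y|\ge2$, this form contains $y_{\max Y}$ but not $y_{\min Y}$, so it is not a combination of $g$ and $\sigma$.

**Condition III.** *No period up to $\theta(\min Y)$ is skipped. If $|Y|\ge2$, some period of $(\theta(\max Y),T]$ lies outside $N$.*

The last condition records which productions can be exchanged for one another. For $x\in X\cup V$ put
$$\delta(x)=\begin{cases}D(x)&\text{if }c_x=0,\\ D(a)+A[a,x)&\text{if }c_x>0,\end{cases}$$
where $a$ is the anchor of the first hole after $x$. In the second case $x$ pays for that hole, so $a<x$.

Say that $(i,p)$ *reaches* $j$ if $p+A[i,t)\ge D(t)$ for all $i\le t\le j$. In words, with $p$ units made before $i$, production in the active periods alone meets the deadlines until $j$.

Define a graph $G$ on $X\cup V$ by the following rules. In (E2) and (E3), $i$ ranges over the periods with $c_i>0$, and $0\le p<R-s(i)$.

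- **(E1)** Join $x$ to $\nu_k$ if $\delta(x)<k\le R$ and $\nu_k\le x$.
- **(E2)** Join $\nu_{p+1}$ to each $x\in X\cap[i,e(i)]$ that $(i,p)$ reaches.
- **(E3)** Join $\nu_{p+1}$ to $\nu_{p+s(i)+1}$ if $(i,p)$ reaches $e(i)+1$.

**Condition IV.** *The graph $G$ is connected.*

To see that this is necessary, suppose that $G$ is disconnected. Let $f$ be the indicator of one component, and put $\lambda_h=f_{\nu_h}$ for $h\le R$. Consider
$$\Phi=\sum_{i\in X}f_iw_i+\sum_{i\in V}f_iy_i+\sum_{i:\,c_i>0}\gamma_iz_i,\tag{4}$$
with $\gamma_i=\lambda_{R-s(i)+1}+\dots+\lambda_R-f(V\cap[i,e(i)])$. We claim that $\Phi=\lambda_1+\dots+\lambda_k$ on every plan of size $k$. We use induction on the total length of the runs. Let the last run occupy $[i,j]$.

*Case 1: $c_i=0$ or $j>e(i)$.* Then $j$ is not a hole, and deleting period $j$ leaves a plan. If $j$ does not produce, neither the size nor $\Phi$ changes.

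If $j$ produces, then $\Phi$ falls by $f_j$, and $\nu_k\le j$. Also $k-1\ge\delta(j)$. For $c_j=0$ this holds because the plan is on time. For $c_j>0$, period $i$ does not pay for the first hole after $j$, so the run contains that hole's anchor $a$, and $k-1\ge D(a)+A[a,j)$. Hence $f_j=\lambda_k$ by (E1).

*Case 2: $c_i>0$ and $j=e(i)$.* Let the earlier runs have size $p$, and let $x_1<\dots<x_r$ be the productions of the last run in $X$. With $s=s(i)$ we have $k=p+r+s$. The plan is on time, so $(i,p+h-1)$ reaches $x_h$. Thus $f_{x_h}=\lambda_{p+h}$ by (E2).

Likewise $(i,p')$ reaches $e(i)+1$ whenever $p'\ge p+r$. By (E3), the sum $\lambda_{p'+1}+\dots+\lambda_{p'+s}$ is the same for all $p'\in[p+r,R-s]$. At $p'=R-s$ it equals $\gamma_i+f(V\cap[i,j])$. So the last run has value $\lambda_{p+1}+\dots+\lambda_k$, which proves the claim.

By Proposition 1, $\Phi$ is constant on $F$. If $\Phi=\mu g+\kappa\sigma$, then the coefficient of $w_l$ at a hole $l$ gives $\kappa=0$. Then $f$ is constant, a contradiction. So $F$ is not a facet.

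The next lemma supplies the plans used to prove sufficiency.

**Lemma 2.** *Assume Conditions I and II.*

*(a) For $0\le p\le R$ there is a plan $P_p$ that occupies, and produces in, exactly $\nu_1,\dots,\nu_p$. Its runs start at periods with $c_i=0$.*

*(b) Let $l$ be a hole with anchor $a$. Let $a\le j<l$, with no hole in $(j,l)$. Then $P_{D(a)}$, followed by the run on $[a,j]$ that produces only in active periods, is a plan $P(l,j)$. For $a<t\le j+1$, more than $D(t)$ of its productions precede $t$.*

*(c) Suppose a plan of size $p$ ends before $i\in N$, and $D(i)\le p\le R-s(i)$. It remains a plan when we append the **lazy run** from $i$. This run occupies $[i,e(i)]$, and produces in a period of $X$ only when a deadline would otherwise be missed.*

*(d) For each $k<R$ there is a family of runs, beginning at $\tau_{k+1}$, that extends every plan of size $k$ to a plan of size $R$.*

**Proof.** (a) These periods include no hole. Each maximal interval of them starts in period 1 or just after a skipped period, where $c_i=0$. The plan is on time by (2).

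(b) The prefix ends before $a$ by (2), and $a$ pays for exactly the holes in $[a,l)$. The rest is Lemma 1(a).

(c) Since $D$ rises by at most one per period, the result is on time. If the new run has no production in $X$, the size is $p+s(i)\le R$. Otherwise let $t-1$ be its last production in $X$. The size is then $D(t)+A[t,e(i)]$, which is at most $R$ by (3).

(d) Put $i=\tau_{k+1}$. Then $D(i)=k$, and $k\le R-s(i)$ by (3), so (c) applies. The lazy run depends only on $k$, and it produces in period $i$. Repeat until the size is $R$. □

**Theorem 1.** *A skip inequality with $R\ge1$ and at least one hole, written with $q$ reduced as in Section 3.1, defines a facet of $C$ if and only if Conditions I–IV hold.*

**Proof.** Necessity was shown above, so assume the four conditions.

A plan of size $R$ becomes a point of $F$ when we set $w=y=z=1$ in the skipped periods and in $t_{q+1},\dots,t_n$. Let $\Phi=\alpha w+\beta y+\gamma z$ be constant on $F$. By Lemma 2(d),
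$$\Phi\text{ takes the same value on any two plans of the same size.}\tag{5}$$
We show that $\Phi$ is a combination of $g$ and $\sigma$.

**1) $\gamma=0$ on $W\cup Y$, and $\beta=0$ on $X$.**

Let $i\in W\cup Y$ and $k=D(i+1)$. The plan $P_k$ ends before $i$, since $\nu_k<\tau_k\le i$ when $k\ge1$. Its completion begins after $i$. In the resulting point of $F$ we may raise $z_i$, and then also $y_i$ if $i\in W$.

For $i\in WZ$, let $l$ be the next hole, and apply (5) to $P(l,i-1)$ and $P(l,i)$.

**2) After subtracting a multiple of $\sigma$, the form $\Phi$ involves only the variables of $g$.**

Let $l$ be a hole with anchor $a$. The plan $P(l,l-1)$ has size $R$. In the corresponding point of $F$ we may raise $y_l$, so $\beta_l=0$. Call the new point $\xi_l$. By the strict inequality in Lemma 2(b), we may move one production of $\xi_l$ from any active period of $[a,l)$ to $l$. So $\alpha$ is constant on the active periods of $[a(l),l]$.

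By Condition II, these intervals cover each block, and the first period of a block is the anchor of its first hole. If $l<l'$ are consecutive holes of a block, then $c_{l+1}>0$, so $a(l')\le l$. The two intervals thus share the active period $l$. Hence $\alpha$ has a single value $\alpha_B$ on the active periods of each block $B$.

Now let $a$ be the first period of $B$ and $l$ its first hole. Let $v\notin N$ with $v>\theta(a)$. We may assume that $\xi_l$ produces in $v$: if $v>t_q$, advance to $v$ the first of the one-period productions $t_{q+1},\dots,t_n$ that is at least $v$.

We claim that this production can be moved from $v$ to $l$. If $v>l$, it only becomes earlier. If $v<l$, we need $w(N\cap[1,t_k])>k-b_k$ at $\xi_l$ whenever $v\le t_k<l$. For $t_k\ge a$ this is Lemma 2(b). For $t_k<a$, the left side is $\min\{D(a),\,t_k-b_k\}$, which exceeds $k-b_k$ because $t_k>\theta(a)$ and $t_k>k$.

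After the move we may lower $y_v$ and then $z_v$. All these points lie in $F$, so $\alpha_v=\alpha_B$ and $\beta_v=\gamma_v=0$.

By Condition III, this applies to the first block and every $v\notin N$. If there are several blocks, it also applies to one fixed $v$ and every block. So $\alpha$ has one value on all active periods and all periods outside $N$. Subtract that multiple of $\sigma$.

Now $\Phi$ has the form (4) for some real coefficients $f_i$ and $\gamma_i$. Put $\lambda_h=f_{\nu_h}$. By (5) and comparison with $P_k$, every plan of size $k$ has value $\lambda_1+\dots+\lambda_k$.

**3) $f$ is constant.**

By Condition IV, it suffices to check the three kinds of edge.

For (E1) we exhibit a plan of size $k-1$ that can be extended by producing in $x$; this gives $f_x=\lambda_k$. If $c_x=0$, take $P_{k-1}$ and append the one-period run $\{x\}$.

If $c_x>0$, let $l$ be the next hole, and take $P(l,x-1)$, which has size $\delta(x)$. Add productions in the earliest nonproducing periods of $N$ until the size is $k-1$. These precede $x$, since $\nu_k\le x$, and each either lengthens the prefix or lies inside the last run. Now extend that run to $x$.

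For (E2) and (E3), let $a$ be the anchor of $e(i)$. By (2), at least $D(a)+A[a,i)=R+1-s(i)$ periods of $N$ precede $i$. So $P_{p+1}$ ends before $i$, and we may append the lazy run from $i$. Having one unit to spare, this run does not produce in any period of $X$ that $(i,p)$ reaches.

For (E2), replace $P_{p+1}$ by $P_p$ and produce in $x$. The result is a plan of the same size, so $f_x=\lambda_{p+1}$. For (E3), only replace $P_{p+1}$ by $P_p$. The result is a plan of size $p+s(i)$ instead of $p+s(i)+1$, so $\lambda_{p+1}=\lambda_{p+s(i)+1}$.

**4) $\Phi=\lambda g$, where $\lambda$ is the common value of $f$.**

The form $\Phi-\lambda g$ vanishes on every plan and involves only the $z_i$ with $c_i>0$. For such an $i$, append the lazy run from $i$ to $P_{D(i)}$, as (2) and (3) allow. In this plan $z_i$ is the only one of those variables that is nonzero. So its coefficient vanishes. □

Condition IV often holds automatically.

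**Corollary 1.** *In Theorem 1, suppose that $\nu_1\in W$ and that the first active period after each period of $WZ$ lies in $V$. Then the inequality defines a facet if and only if Conditions I–III hold.*

**Proof.** Assume I–III, and let $x\ne\nu_1$ be a vertex of $G$. We have $\delta(x)<R$. This is clear if $c_x=0$. Otherwise $\delta(x)=R-A[x,l)$ for the next hole $l$, and $A[x,l)\ge1$ by hypothesis.

Write $\delta(x)=D(a)+A[a,x)$, where $a$ is $x$ or an anchor. Since $a>\nu_1$, (2) shows that more than $\delta(x)$ periods of $N$ precede $x$. So (E1) joins $x$ to the earlier vertex $\nu_{\delta(x)+1}$. Hence $G$ is connected. □

For comparison, here are Sastry's nine conditions in our notation.

1. If $c_i>0$, some hole $l$ of the block of $i$ has $c_i=n(i,l)$ and $m(i,l)+c_i\le u(i)$. If $i\in Y$, some hole $l$ of its block has $m(i,l)=u(i)$.
2. The nonzero coefficients of $w$ and $y$ are 1.
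3. Each hole comes after a period of $Y$, and no hole lies in $[1,R]$.
4. If $i\in Y\cup YZ\cup WZ$, then $c_{i+1}>0$.
5. Condition I holds.
6. If $0<b_j\le j$, some block starts by period $t_j$.
7. If $q=n$, there is a block, and there is only one if also $S=\emptyset$.
8. A block starting in period 1 contains a period $i$, neither its first nor its last, and a hole $l$, with $c_i=n(i,l)$ and $m(i,l)+c_i<u(i)$.
9. If $t_{q+1}=t_q+1$, there is a block.

For $i\in Y$ we have read Condition 1 as in the paragraph that introduces it in Sastry's paper. Its literal form would require $n(i,l)=0$ for a hole $l>i$, which is impossible.

**Corollary 2.** *For Sastry's partition inequalities with $1\in W$ and $WZ=\emptyset$, Conditions 1–9 are necessary and sufficient for a facet.*

**Proof.** Without blocks this is Proposition 2. With a hole, Conditions 2, 3, 5, 6, 8 and 9 hold automatically, and Condition 7 is Condition III. By Corollary 1, it remains to show that Conditions 1 and 4 together are equivalent to Condition II.

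All periods of a block are active, so $D(t)+A[t,l)$ is nonincreasing in $t$ within the block. Thus $i$ pays for a hole $l\ge i$ of its block exactly when $A[i,l]\le u(i)$. For $c_i>0$, Condition 1 therefore says that $c_i\le\bar c_i$. With Lemma 1(c), Conditions 1 and 4 imply II.

Conversely, under II every block ends in a hole and starts at the anchor of its first hole. This gives Condition 4 and the rest of Condition 1. □

### Examples

In all three examples $q=n$. The skip condition can be checked directly from the stated values of $u$.

**Example 1: Conditions 1–9 are not sufficient.** Let the demands occur in periods 4, 5 and 6, and consider the partition inequality
$$y_1+(y_2+z_2)+(y_3+z_3)+2z_4+(y_5+z_5)+z_6\ge3.$$
Here $u=(3,3,3,3,2,1)$ and there is one block. Condition 1 holds with $l=4$ for $i\le3$, and with $l=6$ for $i\ge4$. Condition 8 holds with $i=3$ and $l=4$. The other conditions are immediate.

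Yet the inequality is the sum of
$$y_2+z_3+z_4+z_5\ge1\qquad\text{and}\qquad(y_1+z_2)+(y_3+z_4)+(y_5+z_6)\ge2.$$
The first is valid because the second unit is made in $[2,5]$. The second is valid because three productions must meet at least two of the pairs $\{1,2\},\{3,4\},\{5,6\}$. So $y_2+z_3+z_4+z_5$ is constant on $F$, and $F$ is not a facet. In $G$, period 2 is joined to no other period.

**Example 2: they are not sufficient even when $1\in W$.** With a single demand in period 4 we have $u\equiv1$, and
$$w_1+y_2+(w_3+z_3)+z_4\ge1$$
satisfies Conditions 1–9. It is the sum of $w_3\ge0$ and the valid inequality $w_1+y_2+z_3+z_4\ge1$. So $w_3=0$ on $F$, and $F$ is not a facet. Together with Example 1, this shows that neither $1\in W$ nor $WZ=\emptyset$ can be dropped from Corollary 2.

**Example 3: Conditions 1–9 are not necessary.** Let the demands occur in periods 2, 4, 5 and 6, take $S=\{3,4\}$, and consider
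$$w_1+w_2+y_5+z_6\ge2.$$
For $k=0,\dots,4$, the values of $k-b_k$ are $0,1,0,1,2$. Hence $u(5)=u(6)=1$, $a(6)=5$ and $\theta(5)=2$. Conditions I–III hold, so the inequality defines a facet by Corollary 1. Condition 6 fails at $j=2$, since $b_2=2$ and no block starts by period 4.

## 5. Conclusions

Theorem 1 and Proposition 2 determine which of Sastry's skip inequalities with positive right-hand side define facets. The nine printed conditions give the right answer in the setting of Corollary 2, but in general they are neither necessary nor sufficient.

In the corrected statement, the anchors fix the changeover coefficients, and Conditions I and III govern the placement of skipped periods and blocks. The graph $G$ detects the remaining ways in which an inequality can fail to be a facet. We do not address whether these inequalities, together with the original constraints, describe $C$.
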